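# NORMAL APPROXIMATION FOR DISCONTINUOUS ESTIMATING EQUATIONS BEYOND THE RANGE OF STOCHASTIC EQUICONTINUITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines, up to logarithmic factors, the worst-case error of the normal approximation for a fixed number of linear combinations of an estimator that solves $p$ equations in $p$ unknowns. The $T$ observations are iid. The estimating functions are bounded, have a smooth and well-conditioned mean, satisfy a standard maximal inequality, and are $L^1$ continuous with exponent $\gamma\le1$. They need not be continuous, monotone, or derived from a criterion function. For any approximate root in the region where these conditions hold, the error is at most of order $(p/T^{\gamma/2})^{1/(2-\gamma)}$, apart from logarithms. An example attains this order. When $\gamma=1$, the usual case for indicator functions, the order is $p/\sqrt T$. Stochastic equicontinuity gives only $(p^3/T)^{1/4}$.

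The paper then gives primitive conditions. They cover series estimators, with locally supported bases, of semiparametric models with discontinuous moments and no sample splitting. The unknown function of $k$ variables and the function in its correction term need smoothness $q>k/2$. Stochastic equicontinuity can fail whenever $q<k$.

## 1. INTRODUCTION

This paper studies estimators that are defined by non-differentiable estimating equations. The standard treatment, surveyed by Andrews (1993), evaluates an empirical process at the estimator and at the true parameter. It bounds the difference by a supremum over a neighborhood, and stochastic equicontinuity makes the supremum small.

This argument charges a high price for discontinuity. If the equations contain indicator functions, it yields an approximation error of order $T^{-1/4}$ rather than $T^{-1/2}$. It allows about $T^{1/3}$ parameters rather than $T^{1/2}$. It requires an unknown function of $k$ variables to have more than $k$ derivatives, rather than the $k/2$ of Andrews' type III classes. Better entropy calculations cannot help, because the supremum really is that large. The question is whether the estimator itself pays this price.

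We show that it does not. Suppose the data are iid and the number of equations equals the number $p$ of parameters. Suppose the estimating functions are bounded, have a smooth mean, satisfy a maximal inequality, and are $L^1$ continuous with exponent $\gamma\in(0,1]$. Then a fixed number of linear combinations of any local approximate root are normal with an error, over all convex sets, of order

$$\sqrt T\,(p/T)^{1/(2-\gamma)}, \tag{1.1}$$

apart from logarithms. We also show that (1.1) cannot be improved under these assumptions. The critical number of parameters is therefore $T^{\gamma/2}$, whereas stochastic equicontinuity stops at $T^{\gamma/(2+\gamma)}$. When $\gamma=1$, all three of the losses above disappear, up to logarithms.

The $L^1$ condition is essential. Andrews (1993, Sec. 5) points out that his type IV classes, which are defined by continuity in mean square, do without the $L^1$ condition N-3(ii) of Huber (1967). We show that under mean square continuity alone the rate given by stochastic equicontinuity can be attained. Thus a condition that is superfluous for the limit theory in fixed dimension governs both the accuracy of that theory and its range.

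Section 2 introduces notation and describes the limits of the standard argument. Section 3 reviews earlier work and introduces two examples. Section 4 states the upper and lower bounds. Section 5 gives primitive conditions and the semiparametric result. Section 6 concludes. The theorems are proved in an Appendix.

## 2. ESTIMATING EQUATIONS AND STOCHASTIC EQUICONTINUITY

Let $W,W_1,\dots,W_T$ be iid random variables (rv's). Let $\mathcal T\subset R^p$ be a closed convex set that contains a point $\tau_0$. Let $m(w,\tau)$ be a jointly measurable $R^p$-valued function. All of these objects may depend on $T$. Define

$$\bar m_T(\tau)=\frac1T\sum_{t=1}^Tm(W_t,\tau),\qquad \lambda(\tau)=Em(W,\tau),\qquad \nu_T(\tau)=\sqrt T(\bar m_T(\tau)-\lambda(\tau)). \tag{2.1}$$

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Suprema inside expectations are assumed to be measurable.

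Let $M$ be a nonsingular $p\times p$ matrix, typically the derivative of $\lambda$ at $\tau_0$. The parameter of interest is $A\tau_0$, where $A$ is an $s\times p$ matrix and $s$ is fixed. Put

$$g(w,\tau)=AM^{-1}m(w,\tau). \tag{2.2}$$

Let $G\sim N(0,I_s)$ be independent of all other rv's. For an $R^s$-valued rv $X$, let

$$d(X)=\sup\{|P(X\in S)-P(G\in S)|:S\subset R^s\text{ is Borel and convex}\}. \tag{2.3}$$

If $\bar m_T(\hat\tau)\approx0$, an expansion of $\lambda$ gives

$$\sqrt TA(\hat\tau-\tau_0)\approx-AM^{-1}\nu_T(\tau_0)-AM^{-1}(\nu_T(\hat\tau)-\nu_T(\tau_0)). \tag{2.4}$$

Suppose the increments of $m$ have variance of order $|\tau_1-\tau_2|^\gamma$ in each direction. Then maximal inequalities bound the increments of $\nu_T$ by about $\sqrt p\,|\tau_1-\tau_2|^{\gamma/2}$. Since $|\hat\tau-\tau_0|$ is about $\sqrt{p/T}$, the resulting bound on the last term of (2.4) is

$$\sqrt p\,(p/T)^{\gamma/4}. \tag{2.5}$$

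A classical construction (cf. Dudley (1999)) shows that the supremum can be this large. Let $(X,Y)$ be uniform on $[0,1]^k\times[-1,1]$, and consider the functions $1(Y\le h(X))$. Divide $[0,1]^k$ into $N\asymp T^{k/(2q+k)}$ cubes. On each cube place a smooth nonnegative bump of height $\asymp N^{-q/k}\asymp\sqrt{N/T}$, so that all sums of bumps lie in a fixed Hölder ball of order $q$. The number of observations between zero and a given bump is binomial with mean $\asymp\sqrt{T/N}$.

Let $h$ be the sum of the bumps whose counts exceed their means. The increment of the empirical process from $0$ to $h$ has mean $\asymp(N^3/T)^{1/4}$. Its variance is bounded, because one observation changes it by at most $2/\sqrt T$. So it diverges when $q<k$. Stochastic equicontinuity then fails, even on neighborhoods that shrink at the optimal nonparametric rate.

## 3. APPLICATIONS

### 3.1. Review of Earlier Results

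The argument of Section 2 goes back to Huber (1967) and Pakes and Pollard (1989). For increasing $p$, Welsh (1989) and He and Shao (2000) obtain asymptotic normality with discontinuous scores when $p^3/T\to0$, up to logarithms. He, Pan, Tan, and Zhou (2023) reach $p^{8/3}/T\to0$ for a smoothed quantile regression estimator. For smooth equations, the standardized estimator in general has a bias of order $p/\sqrt T$, see Lin, Su, Mou, Ding, and Wainwright (2024).

Bentkus, Bloznelis, and Götze (1997) prove a Berry–Esseen theorem for scalar M-estimators. Shao and Zhang (2022) obtain an error of order $p^4T^{-1/2}\log T$ for the whole parameter vector when $m$ is Lipschitz in $\tau$. For regression quantiles with fixed $p$, Portnoy (2012) uses the exact density to obtain an error of order $T^{-1/2}(\log T)^{3/2}$. That is slightly smaller than our bound in his case. Franguridi, Gafarov, and Wüthrich (2021) note that this method is hard to extend to instrumental variable quantile regression, for which their linear approximation has an error of nearly $T^{-1/4}$.

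Volgushev, Chao, and Cheng (2019) and Galvao, Gu, and Volgushev (2020) exploit the fact that the quantile regression remainder has a mean much smaller than its size. They treat averages of many low dimensional fits and panel models with fixed effects. These results are the closest precursors of our conclusion about the number of parameters.

For semiparametric estimators with non-smooth moments, Chen, Linton, and Van Keilegom (2003) give an entropy condition for stochastic equicontinuity. For indicator functions and Hölder classes it amounts to $q>k$. Entropy conditions can be avoided by splitting the sample (Chernozhukov et al. (2018)), or by assuming that the first stage is stable under changes in one observation (Chen, Syrgkanis, and Austern (2022)). We leave the estimator unchanged, and we allow any rule for choosing among its local approximate roots.

### 3.2. Estimators with Many Parameters

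**EXAMPLE 1:** Let $W=(Y,D,X,Z)$, where $X,Z\in R^p$ and $0\le D\le1$. Let

$$m(W,\tau)=Z\,(1(Y\le X'\tau)-D). \tag{3.1}$$

If $D$ is a constant, these are the equations of instrumental variable quantile regression. If $D$ is an observed binary choice and $Y$ is a simulated error, they define McFadden's (1989) simulated moments estimator with one draw. In general, (3.1) is neither monotone in $\tau$ nor a gradient.

### 3.3. Semiparametric Estimators

Let $X\in[0,1]^k$ be a subvector of $W$. Suppose $\theta_0\in R^s$ and a real function $h_0$ satisfy

$$E\phi(W,\theta_0,h_0(X))=0,\qquad E(\psi(W,\theta_0,h_0(X))\mid X)=0, \tag{3.2}$$

where $\phi$ is $R^s$-valued and $\psi$ is real. Given basis functions $b=(b_1,\dots,b_N)'$, the series estimator of $\tau=(\theta',\beta')'$ is based on

$$m(W,\tau)=\begin{pmatrix}\phi(W,\theta,b(X)'\beta)\\ b(X)\,\psi(W,\theta,b(X)'\beta)\end{pmatrix}. \tag{3.3}$$

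If $\psi$ does not depend on $\theta$, this is a two-stage estimator that uses the same sample in both stages.

**EXAMPLE 2:** Let $Y=Z'\theta_0+h_0(X)+U$, where $U$ has median zero given $(Z,X)$. The series least absolute deviations (LAD) estimator corresponds to $\psi(W,\theta,v)=1(Y\le Z'\theta+v)-1/2$ and $\phi=Z\psi$.

## 4. NORMAL APPROXIMATION VIA NOISY ITERATION

### 4.1. The Upper Bound

Let $\gamma\in(0,1]$, $K\ge1$, $T\ge3$, and $L=\log T$. We suppose that $pL\le T$ and define

$$u=(pL/T)^{1/2},\qquad \rho=(pL/T)^{1/(2-\gamma)},\qquad \delta=\sqrt T\rho. \tag{4.1}$$

Here $u$ measures the estimation error, and $\rho$ measures how precisely the sample equations determine their root. The following assumptions are imposed for all $w$ and all $\tau,\tau_1,\tau_2\in\mathcal T$.

**ASSUMPTION A:** $|M^{-1}m(w,\tau)|\le K\sqrt p$, $\ |g(w,\tau)|\le K$, $\ \|A\|\le K$, and $\operatorname{Var}g(W,\tau_0)=I_s$.

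**ASSUMPTION B:**

(i) $|M^{-1}\lambda(\tau_0)|\le Ku$.

(ii) $|M^{-1}(\lambda(\tau_1)-\lambda(\tau_2))-(\tau_1-\tau_2)|\le|\tau_1-\tau_2|/8$.

(iii) $|A(M^{-1}\lambda(\tau)-(\tau-\tau_0))|\le K(|\tau-\tau_0|^2+u^2)$.

**ASSUMPTION C:** $E|g(W,\tau_1)-g(W,\tau_2)|\le K|\tau_1-\tau_2|^\gamma$.

**ASSUMPTION D:** On an event of probability at least $1-1/T$, simultaneously for all $\tau_1,\tau_2\in\mathcal T$,

$$|M^{-1}(\nu_T(\tau_1)-\nu_T(\tau_2))|\le K\sqrt{pL}\,(|\tau_1-\tau_2|\vee\rho)^{\gamma/2}.$$

The variance condition in Assumption A is a normalization of the matrix $A$. Assumption B holds near $\tau_0$ if $\lambda(\tau_0)=0$ and $M^{-1}\lambda$ has a Lipschitz derivative that equals $I_p$ at $\tau_0$. The terms in $u$ leave room for series approximation error. Assumption D is the maximal inequality behind (2.5). Its right-hand side may diverge at distance $u$, so it does not impose stochastic equicontinuity.

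**DEFINITION:** A *near-root* is a point $\tau\in\mathcal T$ with $|M^{-1}\bar m_T(\tau)|\le8K^2\rho$. For an estimator $\hat\tau$, let $\pi_T$ be the probability that $\hat\tau$ is not a near-root.

**THEOREM 1:** *Under Assumptions A–D, there is a constant $C$, depending only on $s$, such that the following hold for every estimator $\hat\tau$.*

(a) $\ d(\sqrt TA(\hat\tau-\tau_0))\le CK^6L\delta+\pi_T$.

(b) $\ E\min\{1,\,|\sqrt TA(\hat\tau-\tau_0)+AM^{-1}\nu_T(\tau_0)|\}\le CK^6L(u^{\gamma/2}+\delta)+\pi_T$.

(c) *If $\mathcal T$ contains the ball of radius $14Ku$ about $\tau_0$, then a near-root exists with probability at least $1-4/T$.*

**COMMENTS:** 1. Suppose $K$ is bounded and $\pi_T\to0$. Then asymptotic normality holds if $pL^{3-\gamma}=o(T^{\gamma/2})$. For $\gamma=1$, the bound in (a) is $CK^6pL^2/\sqrt T+\pi_T$.

2. Part (a) does not follow from part (b). For the sample median, the remainder in (b) is of order $T^{-1/4}$, while the error in (a) is of order $T^{-1/2}$.

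3. The proof constructs an infeasible Newton iteration that starts at $\tau_0$. Each step adds Gaussian noise and withholds part of the sample. The noise and the withheld part shrink geometrically, and the last iterate lies within $O(\rho)$ of every near-root. We then chain along this single random path instead of over the whole parameter space.

At a step of length $r$, the noise ensures that deleting one observation changes the density of the path by a factor of about $1+p/(Tr)$. By Assumption C, the step changes $g$ by about $r^\gamma$ in $L^1$. The bias from using the same data twice is the product $pr^{\gamma-1}/T$, which is at most $\rho$ for $r\ge\rho$. The withheld data supply the smoothing needed for part (a).

4. The principle that noise prevents overfitting comes from the literature on differential privacy, see Dwork et al. (2015) and Bassily et al. (2016). Feldman and Vondrák (2018) use related tools to analyze algorithms that are not private. Avella-Medina, Bradshaw, and Loh (2023) study noisy iterations as estimators. The recursion that closes our proof is of the kind used by Bolthausen (1982).

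### 4.2. The Lower Bound

**THEOREM 2:** *There are absolute constants $K$ and $c>0$ such that the following hold for all $\gamma\in(0,1]$, $p\ge2$, and $T\ge3$ with $pL\le T$.*

(a) *There is a system with $s=1$ and $\lambda(\tau)=\tau-\tau_0$ that satisfies Assumptions A–D, whose sample equations always have exactly one root $\hat\tau$, and for which*

$$P(A(\hat\tau-\tau_0)\le0)\le\tfrac12-c\min\{1,\ \sqrt T(p/T)^{1/(2-\gamma)}\}.$$

(b) *If Assumption C is replaced by $E|g(W,\tau_1)-g(W,\tau_2)|^2\le K|\tau_1-\tau_2|^\gamma$, then there is such a system for which*

$$P(A(\hat\tau-\tau_0)\le0)\le\tfrac12-c\min\{1,\ \sqrt p\,(p/T)^{\gamma/4}\}.$$

**COMMENT:** By part (a), Theorem 1(a) is sharp in both $p$ and $T$, up to a factor of order at most $L^2$. Asymptotic normality can fail as soon as $p/T^{\gamma/2}$ does not tend to zero. By part (b), mean square continuity alone permits no improvement on (2.5).

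## 5. PRIMITIVE CONDITIONS

### 5.1. Parametric Models

**THEOREM 3:** *Suppose $\mathcal T$ has diameter at most $T$. Suppose there are constants $B,\kappa\ge1$ such that, for every unit vector $e$, the function $f=e'M^{-1}m$ satisfies*

$$E\sup_{\tau}|f(W,\tau)|^j\le j!B^j,\qquad E|f(W,\tau_1)-f(W,\tau_2)|^j\le j!B^j|\tau_1-\tau_2|^\gamma, \tag{5.1}$$

$$E\sup_{\tau_1:|\tau_1-\tau|\le x}|f(W,\tau_1)-f(W,\tau)|\le BT^\kappa x^{1/\kappa} \tag{5.2}$$

*for all integers $j\ge1$, all $x>0$, and all parameter values in $\mathcal T$. Then Assumptions C and D hold for any $K\ge\max\{s\|A\|,C_\kappa\}B$, where $C_\kappa$ depends only on $\kappa$.*

**COMMENT:** Condition (5.2) is a weak form of the type IV condition, in which the constant may grow polynomially with $T$. Only the exponent in (5.1) affects the rate.

**EXAMPLE 1 (cont.):** Suppose $\lambda(\tau_0)=0$, the matrix $A$ is normalized as in Assumption A, and the following hold for a constant $c$.

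(i) The density $f_Y(\cdot\mid X,Z)$ is bounded by $c$ and is $c$-Lipschitz.

(ii) $E\exp(|e'X|/c)\le2$ and $E\exp(|e'Z|/c)\le2$ for all unit vectors $e$.

(iii) With $M=Ef_Y(X'\tau_0\mid X,Z)ZX'$, each of $\|M^{-1}\|$, $\|A\|$, $|Z|/\sqrt p$, and $|AM^{-1}Z|$ is at most $c$.

By Hölder's inequality, the derivative of $\lambda$ is bounded and Lipschitz with constants free of $p$. So Assumptions A and B hold on a ball $\mathcal T$ about $\tau_0$ whose radius depends only on $c$. The second expectation in (5.1) is at most $cE|e'M^{-1}Z|^j|X'(\tau_1-\tau_2)|$. Hence (5.1) holds with $\gamma=1$ by the Cauchy–Schwarz inequality. In the same way, (5.2) holds with $\kappa=1$.

Let $\hat\tau$ minimize $|\bar m_T|$ over $\mathcal T$. If $u$ is small, Theorem 1(c) shows that $\pi_T\le4/T$ once $K$ is enlarged by a constant factor. Therefore

$$d(\sqrt TA(\hat\tau-\tau_0))\le C\,p(\log T)^2/\sqrt T,$$

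where $C$ depends only on $c$ and $s$. If $u$ is not small, this bound is trivial.

### 5.2. Semiparametric Models

We return to (3.2)–(3.3), with a distribution of $W$ that does not depend on $T$. Write $\chi=(\phi',\psi)'$, $a=(\theta',v)'$, $a_0(x)=(\theta_0',h_0(x))'$, and $\bar\chi(x,a)=E(\chi(W,a)\mid X=x)$. Let

$$\dot\chi(x)=\begin{pmatrix}\Phi_\theta&\Phi_v\\ \Psi_\theta&\Psi_v\end{pmatrix}(x)$$

be the derivative of $\bar\chi(x,\cdot)$ at $a_0(x)$. Define

$$\alpha=\Phi_v/\Psi_v,\qquad \Gamma=E(\Phi_\theta-\alpha\Psi_\theta),\qquad \Omega=\operatorname{Var}(\phi-\alpha\psi),$$

with $\phi$ and $\psi$ evaluated at $a_0(X)$. The term $\alpha\psi$ is the usual correction for the estimation of $h_0$, see Newey (1994).

**ASSUMPTION E:** Uniformly in $x$, and for arguments within a fixed distance of $a_0(x)$:

(i) $\chi$ is bounded, and $E(\sup_{|a_1-a|\le y}|\chi(W,a_1)-\chi(W,a)|\mid X=x)\le cy$ for all $y>0$.

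(ii) $\bar\chi(x,\cdot)$ has a bounded Lipschitz derivative, and $\Psi_v(x)\ge1/c$.

In addition, $\Gamma$ and $\Omega$ are nonsingular.

**ASSUMPTION F:** For a constant $c$ that does not depend on $N$:

(i) $|b_j|\le c\sqrt N$, each set $\{b_j\ne0\}$ meets at most $c$ of the others, and the eigenvalues of $Eb(X)b(X)'$ lie in $[1/c,c]$.

(ii) $h_0$ and each element of $\alpha$ are within $cN^{-q/k}$ of the span of $b$ in the supremum norm.

Assumption F holds for normalized tensor product B-splines of order greater than $q$ on uniform knots, provided $X$ has a density bounded above and away from zero and $h_0$ and $\alpha$ are Hölder of order $q$.

We consider estimators that are localized and that solve the equations approximately:

$$|\hat\theta-\theta_0|+\sup_x|b(x)'\hat\beta-h_0(x)|\le c_0,\qquad |\bar m_T(\hat\tau)|\le c_1NL/T. \tag{5.3}$$

**THEOREM 4:** *Suppose Assumptions E and F hold and $N\ge T^{k/(2q+k)}$. There is a $c_0>0$, and for each $c_1$ there is a $C$, neither depending on $T$ or $N$, such that*

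$$d(\sqrt T\,\Omega^{-1/2}\Gamma(\hat\theta-\theta_0))\le CNL^2/\sqrt T+P(\text{(5.3) fails}).$$

*If $NL^2/\sqrt T\to0$ and $c_1$ is large enough, then for large $T$ a point that satisfies (5.3) exists with probability at least $1-4/T$.*

**COMMENT:** Take $N\asymp T^{k/(2q+k)}$, the order that is optimal for estimating $h_0$. The first term of the bound is then of order $L^2T^{-(2q-k)/(4q+2k)}$. It tends to zero for every $q>k/2$. This includes the range $k/2<q<k$, in which Section 2 shows that stochastic equicontinuity can fail.

**EXAMPLE 2 (cont.):** Suppose $Z$ is bounded and $E\operatorname{Var}(Z\mid X)$ is nonsingular. Suppose the density of $U$ given $(Z,X)$ is bounded, Lipschitz, and bounded away from zero at zero, all uniformly. Then Assumption E holds. Suppose also that Assumption F holds, $N\ge T^{k/(2q+k)}$, and $NL^2/\sqrt T\to0$. We verify (5.3) for the unrestricted series LAD estimator.

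Use $M$ and $\tau_0$ from the proof of Theorem 4. Here $M$ is symmetric and positive definite, with bounded inverse. On the event of Lemma 1 in the Appendix, and for $|\tau-\tau_0|=C'u$, we have $|\bar m_T(\tau)-M(\tau-\tau_0)|\le Cu+o(u)$ with $C$ free of $C'$. So $(\tau-\tau_0)'\bar m_T(\tau)>0$ on this sphere if $C'$ is large. Since $2\bar m_T$ is a subgradient of the convex LAD criterion, every minimizer lies inside the sphere. As $\sqrt Nu\to0$, the first part of (5.3) follows.

At a minimizer, $\bar m_T$ differs from zero only through observations with zero residual. Almost surely there are at most $N+s$ of these, and a bounded number in each set $\{b_j\neq0\}$. Hence $|\bar m_T(\hat\tau)|\le CN/T$. Thus (5.3) fails with probability at most $4/T$ for large $T$. With $N\asymp T^{k/(2q+k)}$, the estimator $\hat\theta$ is $\sqrt T$-consistent and asymptotically normal for every $q>k/2$.

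## 6. CONCLUSION

Under $L^1$ continuity, an empirical process can be much better behaved at the root of a system of estimating equations than it is uniformly near that root. This paper finds the resulting worst-case accuracy of the normal approximation, up to logarithms, and applies it to parametric and semiparametric estimators with discontinuous moments. The results are local and concern bounded functions of iid data. They do not cover minimizers of overidentified GMM criteria, and the powers of $\log T$ are not claimed to be optimal.

## APPENDIX

We use three known results.

1. Let $X_1,\dots,X_n$ be independent mean zero Euclidean vectors with $|X_t|\le b$. Then $P(|\sum X_t|\ge x)$ is at most $2\exp(-x^2/(2nb^2))$, and at most $2\exp(-x^2/(2\sum E|X_t|^2+2bx/3))$. See Pinelis (1994).
2. Let $X_1,\dots,X_T$ be iid real rv's with $E|X_t|^j\le j!B^{j-2}\sigma^2$ for all $j\ge2$. Then $P(|\sum(X_t-EX_t)|>2\sigma\sqrt{Ty}+By)\le2e^{-y}$. See Boucheron, Lugosi, and Massart (2013, Thm. 2.10).
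3. For convex $S\subset R^s$, $P(\operatorname{dist}(G,\partial S)\le y)\le C_sy$. See Bhattacharya and Ranga Rao (1976, Cor. 3.2).

Until the end of the proof of Theorem 1, $C$ denotes constants that depend only on $s$. We replace $m$ by $M^{-1}m$, so that $M=I_p$. Put $\xi=m-\lambda$ and $\tilde g=A\xi$. Then $|\xi|\le2K\sqrt p$ and $|\tilde g|\le2K$. From (4.1),

$$T^{-1}\le u^2\le\rho\le u\le\rho^{\gamma/2},\qquad T^{-1/2}\le\delta,\qquad u^\gamma\le\rho^{\gamma/2}=\rho/u\le\delta. \tag{A.1}$$

**The iteration.** Let $J$ be the smallest positive integer with $2^{-J}u\le\rho$. Then $J\le2L$. Define

$$u_i=2^{-i}u,\qquad r_i=256K^2u_i,\qquad \sigma_i=16K2^{-i}/\sqrt T,\qquad \epsilon_i=2^iu=u^2/u_i.$$

For $i<J$ we have $u_i\ge\rho\ge u^2$, and so $\epsilon_i\le1$ and $4^{-i}T\ge1$. Let $\ell_i=\lceil4^{-i}T\rceil$ for $i<J$, let $\ell_J=0$, and let $n_i=T-\ell_i$. Thus $n_0=0$, $n_J=T$, and $\ell_i\le2\cdot4^{-i}T$.

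Let $V_0,V_1,\dots$ be iid $N(0,I_p)$ and independent of the data. Start at $z_0=\tau_0$ and, for $i<J$, set

$$\Xi_i=\frac1T\sum_{t\le n_i}\xi(W_t,z_i)+\sigma_iV_i,\qquad z_{i+1}=\Pi_i\big(z_i-\lambda(z_i)-\Xi_i\big). \tag{A.2}$$

Here $\Pi_i$ is the projection onto the closed convex set $\{\tau\in\mathcal T:|\tau-z_i|\le r_i\}$. For every realization, $|z_{i+1}-z_i|\le r_i$ and $|z_i-\tau_0|\le2r_0$. The point $z_{i+1}$ is a fixed function of $\Xi_0,\dots,\Xi_i$, and it is independent of $\{W_t:t>n_i\}$.

**LEMMA 1:** *There is an event of probability at least $1-4/T$ on which the inequality of Assumption D holds, $|\bar m_T(\tau_0)|\le7Ku$,*

$$|\bar m_T(\tau_1)-\bar m_T(\tau_2)-(\tau_1-\tau_2)|\le\tfrac14|\tau_1-\tau_2|+2K^2\rho\quad\forall\tau_1,\tau_2\in\mathcal T, \tag{A.3}$$

*and every near-root $\tau$ satisfies*

$$|\sqrt TA(\tau-\tau_0)+A\nu_T(z_J)|\le CK^5\delta. \tag{A.4}$$

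**PROOF:** For $x\ge0$,

$$Ku(x\vee\rho)^{\gamma/2}=K\rho\big((x\vee\rho)/\rho\big)^{\gamma/2}\le K\sqrt{\rho(x\vee\rho)}\le x/8+2K^2\rho.$$

So Assumptions B(ii) and D give (A.3).

Apply result 1 conditionally on $z_i$, and use $P(|V_i|>\sqrt p+2\sqrt L)\le T^{-2}$. Outside an event of probability $3J/T^2\le3/T$, we obtain

$$\Big|\frac1T\sum_{t>n_i}\xi(W_t,z_i)\Big|\le6Ku_i\quad\text{and}\quad\sigma_i|V_i|\le48Ku_i\qquad\forall i<J. \tag{A.5}$$

The case $i=0$ and Assumption B(i) give $|\bar m_T(\tau_0)|\le7Ku$.

Let $\tau$ be a near-root. We show by induction that $|z_i-\tau|\le r_i$ for $i\le J$. By (A.3), $\frac34|\tau-\tau_0|\le10K^2\rho+7Ku$, which settles $i=0$. Suppose the claim holds for some $i<J$. Then $\tau$ lies in the set onto which $\Pi_i$ projects. The projected point equals

$$z_i-\bar m_T(z_i)+\frac1T\sum_{t>n_i}\xi(W_t,z_i)-\sigma_iV_i.$$

Hence (A.3) and (A.5) give

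$$|z_{i+1}-\tau|\le r_i/4+10K^2\rho+54Ku_i\le r_i/4+64K^2u_i=r_{i+1}.$$

In particular, $|z_J-\tau|\le256K^2\rho$, and so $|\bar m_T(z_J)|\le CK^2\rho$ by (A.3). The vector in (A.4) equals

$$\sqrt TA\big[(\tau-z_J)+\bar m_T(z_J)-\big(\lambda(z_J)-(z_J-\tau_0)\big)\big].$$

By Assumptions A and B(iii), its norm is at most $\sqrt T(CK^3\rho+K(4r_0^2+u^2))\le CK^5\delta$. $\square$

For $i<J$, put $\Delta_i(w)=\tilde g(w,z_{i+1})-\tilde g(w,z_i)$ and $\eta_i=2Kr_i^\gamma$. For every fixed value of the path, $\Delta_i$ is bounded by $4K$. Under the distribution of $W$, it has mean zero and $L^1$ norm at most $\eta_i$. Since $u^2=\rho^{2-\gamma}$ and $u_i\ge\rho$,

$$\sqrt T\epsilon_i\eta_i\le512K^3\sqrt T\,u^2u_i^{\gamma-1}\le512K^3\delta. \tag{A.6}$$

**LEMMA 2:** *Fix $i<J$ and $t\le T$. Let $H$ be an $R^s$-valued function of $\{W_{t'}:t'\ne t\}$ and $\Xi_0,\dots,\Xi_i$, with $|H|\le\bar H$. Then*

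$$|EH'\Delta_i(W_t)|\le C\epsilon_i\eta_iE|H|+CK\bar HT^{-6},$$

$$E|H||\Delta_i(W_t)|\le C\eta_iE|H|+CK\bar HT^{-6}.$$

**PROOF:** Let $P$ be the distribution of $(W_1,\dots,W_T,\Xi_0,\dots,\Xi_i)$. Let $Q$ be the distribution of the same vector when observation $t$ is omitted from every sum in (A.2). Under $Q$, $W_t$ is independent of all the other coordinates. Hence

$$E_QH'\Delta_i(W_t)=0,\qquad E_Q|H||\Delta_i(W_t)|\le(\eta_i\wedge4K)E_Q|H|. \tag{A.7}$$

Put $\mu_j=1(t\le n_j)\xi(W_t,z_j)/(T\sigma_j)$. This is a function of $W_t$ and $\Xi_0,\dots,\Xi_{j-1}$. It satisfies $|\mu_j|\le\epsilon_j/(8\sqrt L)$, and so $\sum_{j\le i}|\mu_j|^2\le\epsilon_i^2/(48L)$. Multiplying the conditional normal densities of the $\Xi_j$ gives

$$\log\frac{dP}{dQ}=\sum_{j\le i}\big(\mu_j'V_j+\tfrac12|\mu_j|^2\big)=\sum_{j\le i}\big(\mu_j'V_j^Q-\tfrac12|\mu_j|^2\big).$$

Here $V_j$ is recovered from (A.2) and $V_j^Q=V_j+\mu_j$. Given the data and $\Xi_0,\dots,\Xi_{j-1}$, the vector $V_j$ is standard normal under $P$, and $V_j^Q$ is standard normal under $Q$.

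By successive conditioning, $E_P\exp(x\sum\mu_j'V_j)\le\exp(x^2\epsilon_i^2/(96L))$ for all real $x$. So $P(|\sum\mu_j'V_j|>\epsilon_i/2)\le2T^{-6}$, and likewise under $Q$ for $V_j^Q$. It follows that $|\log dP/dQ|\le\epsilon_i$ outside an event that has probability at most $2T^{-6}$ under each measure. Since $\epsilon_i\le1$, every bounded $F$ satisfies

$$|E_PF-E_QF|\le2\epsilon_i\min\{E_P|F|,E_Q|F|\}+4T^{-6}\sup|F|.$$

Apply this to $|H|$, to $|H||\Delta_i(W_t)|$, and to $H'\Delta_i(W_t)$, and use (A.7). $\square$

Let $S$ be a convex set with nonempty boundary. For $v>0$, define

$$f_v(x)=P(x+vG\in S),\qquad \omega_v(x)=(1+\operatorname{dist}(x,\partial S)/v)^{-2}.$$

**LEMMA 3:**

(i) $\omega_v(x+y)\le\omega_v(x)(1+|y|/v)^2$.

(ii) $|f_v-1_S|\le C\omega_v$, *and the partial derivatives of $f_v$ of order $j=1,2,3$ are bounded by $Cv^{-j}\omega_v$.*

(iii) $E\omega_v(X)\le C(d(X+vG)+v)$ *for any rv $X$ independent of $G$.*

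**PROOF:** Part (i) follows from the triangle inequality.

A derivative of order $j$ equals $v^{-j}E[(1_S(x+vG)-1_S(x))H(G)]$ for a Hermite polynomial $H$. The difference $f_v-1_S$ has the same form with $H=1$ and $j=0$. The integrand vanishes unless $v|G|\ge\operatorname{dist}(x,\partial S)$. This gives (ii).

The set $\{x:\operatorname{dist}(x,\partial S)\le y\}$ is the difference of two nested convex sets. By result 3, any rv $X'$ therefore satisfies

$$P(\operatorname{dist}(X',\partial S)\le y)\le2d(X')+Cy. \tag{A.8}$$

Hence

$$E\omega_v(X')=\int_0^\infty2(1+y)^{-3}P(\operatorname{dist}(X',\partial S)\le vy)\,dy\le2d(X')+Cv.$$

Take $X'=X+vG$. By (i), $E\omega_v(X')\ge E\omega_v(X)\,E(1+|G|)^{-2}$. This gives (iii). $\square$

**PROOF OF THEOREM 1:** Define

$$U_i=\frac1{\sqrt T}\sum_{t\le n_i}\tilde g(W_t,z_i),\qquad R_i=\frac1{\sqrt T}\sum_{t\le n_i}\Delta_i(W_t),\qquad B_i=\frac1{\sqrt T}\sum_{n_i<t\le n_{i+1}}\tilde g(W_t,z_{i+1}).$$

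Then $U_0=0$, $U_{i+1}=U_i+R_i+B_i$, and $U_J=A\nu_T(z_J)$.

*Part (a).* We may suppose that $2K\delta\le1$. Fix $v\in[2K\delta,1]$ and put $v_i=(v^2+\ell_i/T)^{1/2}$. For $i<J$,

$$2^{-i}\le v_i\le2,\qquad v_{i+1}\le v_i\le3v_{i+1}. \tag{A.9}$$

The last inequality uses $\ell_i\le8\ell_{i+1}$ for $i<J-1$, and $\ell_{J-1}/T\le8(\rho/u)^2\le8v^2$.

Let $d^*$ be the supremum of $d(U_J+vG)$ and of $d(U_i+aR_i+v_iG)$ over $i<J$ and $a\in[0,1]$. Fix $S$, and write $f_i$ and $\omega_i$ for $f_{v_i}$ and $\omega_{v_i}$. By Lemma 3(iii),

$$v_i^{-1}E\omega_i(U_i+aR_i)\le C(1+d^*/v). \tag{A.10}$$

First, we move the parameter from $z_i$ to $z_{i+1}$. We have

$$\frac{d}{da}Ef_i(U_i+aR_i)=\frac1{\sqrt T}\sum_{t\le n_i}E\,\nabla f_i(U_i+aR_i)'\Delta_i(W_t).$$

For each $t$, write $U_i+aR_i=x_t+y_t$, where

$$y_t=\big((1-a)\tilde g(W_t,z_i)+a\tilde g(W_t,z_{i+1})\big)/\sqrt T.$$

Then $|y_t|\le2K/\sqrt T\le v_i$, and $x_t$ is a function of $\{W_{t'}:t'\ne t\}$ and $\Xi_0,\dots,\Xi_i$. By Lemma 3 and the inequality $T^{-1/2}v_i^{-1}\le2^iu=\epsilon_i$,

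$$|\nabla f_i(x_t)|\le Cv_i^{-1}\omega_i(x_t),\qquad |\nabla f_i(x_t+y_t)-\nabla f_i(x_t)|\le CK\epsilon_iv_i^{-1}\omega_i(x_t).$$

Apply the first inequality of Lemma 2 with $H=\nabla f_i(x_t)$, and the second with $|H|=\omega_i(x_t)$. Since $\omega_i(x_t)\le4\omega_i(U_i+aR_i)$ and $v_i^{-1}\le\sqrt T$, we obtain from (A.6) and (A.10) that

$$\begin{aligned}\Big|\frac{d}{da}Ef_i(U_i+aR_i)\Big|&\le CK\sqrt T\epsilon_i\eta_i\,v_i^{-1}E\omega_i(U_i+aR_i)+CK^2T^{-5}\\&\le CK^4\delta(1+d^*/v).\end{aligned} \tag{A.11}$$

Second, we add the block $B_i$. Condition on $\{W_t:t\le n_i\}$ and $V_0,\dots,V_i$. This fixes $x=U_i+R_i$ and $z_{i+1}$. The rv $B_i$ is then a sum of $n=\ell_i-\ell_{i+1}\le Tv_i^2$ iid mean zero vectors, each bounded by $2K/\sqrt T$. Their covariance matrix is $\Sigma_i/T$, where, by Assumption C and (A.1),

$$\|\Sigma_i-I_s\|\le4K\cdot2K(2r_0)^\gamma\le CK^4\delta.$$

Replace these vectors one at a time by independent $N(0,I_s/T)$ vectors. This turns $Ef_{i+1}(x+B_i)$ into $f_i(x)$, because $v_{i+1}^2+n/T=v_i^2$. At each replacement, the sum $y$ of the other $n-1$ vectors satisfies $E|y|^2\le sK^2v_i^2$. So $E\omega_i(x+y)\le CK^2\omega_i(x)$ by Lemma 3(i). By a third order Taylor expansion, Lemma 3, and (A.9), one replacement changes the expectation by at most

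$$C\big(K^4\delta\,T^{-1}v_i^{-2}+K^3T^{-3/2}v_i^{-3}\big)K^2\omega_i(x).$$

The total change is at most $CK^6\delta v_i^{-1}\omega_i(x)$. Taking expectations and using (A.10) gives

$$|Ef_{i+1}(U_{i+1})-Ef_i(U_i+R_i)|\le CK^6\delta(1+d^*/v). \tag{A.12}$$

Third, we combine the steps. We have $|f_0(0)-P(G\in S)|\le Cv$, because $v_0^2=1+v^2$. Sum (A.11) and (A.12) up to any of the rv's in the definition of $d^*$, and take the supremum over $S$. This yields

$$d^*\le Cv+C_1K^6L\delta(1+d^*/v),$$

where $C_1\ge1$ does not depend on $v$. Choose $v=2C_1K^6L\delta$. If this exceeds one, part (a) is trivial. Otherwise the last term is $(v+d^*)/2$, and so $d^*\le Cv$.

By Lemma 3(ii) and (iii), $|P(U_J\in S)-Ef_v(U_J)|\le C(d^*+v)$. Hence $d(-U_J)=d(U_J)\le Cv$. By Lemma 1, $\sqrt TA(\hat\tau-\tau_0)$ is within $CK^5\delta$ of $-U_J$ outside an event of probability $\pi_T+4/T$. Part (a) now follows from (A.8).

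*Part (b).* Let $H_t=R_i-\Delta_i(W_t)/\sqrt T$. Then

$$E|R_i|^2=\frac1T\sum_{t\le n_i}E|\Delta_i(W_t)|^2+\frac1{\sqrt T}\sum_{t\le n_i}EH_t'\Delta_i(W_t).$$

By Lemma 2, (A.6), and $\eta_i\le512K^3u^\gamma$, the right-hand side is at most

$$CK^4u^\gamma+CK^3\delta(E|R_i|+4K\delta)+CK^2T^{-5}.$$

Hence $E|R_i|\le CK^3(u^{\gamma/2}+\delta)$.

Let $B_i^0$ be $B_i$ with $\tau_0$ in place of $z_{i+1}$. By conditional independence and Assumption C, $E|B_i-B_i^0|^2\le CK^4u^\gamma$. Since $U_J-A\nu_T(\tau_0)=\sum_{i<J}(R_i+B_i-B_i^0)$, part (b) follows from Lemma 1.

*Part (c).* Work on the event of Lemma 1. Start at $\tau_0$, and replace $\tau$ by $\tau-\bar m_T(\tau)$ for as long as $|\bar m_T(\tau)|>8K^2\rho$. By (A.3) and induction, each step at least halves $|\bar m_T(\tau)|$, and all iterates stay within $2|\bar m_T(\tau_0)|\le14Ku$ of $\tau_0$. So the procedure stops at a near-root. $\square$

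**PROOF OF THEOREM 2:** Let $N=p-1$. For part (a), take $r=(N/T)^{1/(2-\gamma)}$, $\pi=r^\gamma$, and $a=1$. For part (b), take $r=(N/T)^{1/2}$, $\pi=1$, and $a=r^{\gamma/2}$. In both cases,

$$r^2=\pi N/T,\qquad \pi a^2=r^\gamma,\qquad r\le\pi\le1.$$

Let $W=(\varepsilon,\zeta)$ have independent components. The rv $\varepsilon$ is uniform on $[-\sqrt3,\sqrt3]$. The vector $\zeta\in R^N$ equals each of the $2N$ vectors $\pm\sqrt Ne_j$ with probability $\pi/(2N)$, and is zero otherwise. Let $[x]$ denote $x$ truncated to $[-1,1]$. Define $h:R^N\to R^N$ by $h_j(\beta)=N^{-1/2}[\sqrt N\beta_j/r]$. Then

$$|\zeta'h(\beta)|\le1,\qquad |h(\beta_1)-h(\beta_2)|\le\min\{2,|\beta_1-\beta_2|/r\}. \tag{A.13}$$

On $\mathcal T=\{(\theta,\beta):|\theta|\le3,\ |\beta|\le\sqrt N\}$, let

$$m(W,\tau)=\begin{pmatrix}\theta-\varepsilon-a\zeta'h(\beta)\\ \beta-\zeta\end{pmatrix},\qquad \tau_0=0,\qquad M=I_p,\qquad A\tau=\theta.$$

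Then $\lambda(\tau)=\tau$, and Assumptions A and B hold. For fixed $y\in R^N$, we have $E|\zeta'y|\le\pi|y|$ and $E|\zeta'y|^2=\pi|y|^2$. With (A.13), this gives Assumption C in case (a) and the mean square condition in case (b).

By result 1, $\sqrt T|\bar\zeta|\le C(\sqrt{\pi NL}+L\sqrt{N/T})$ with probability at least $1-1/T$, where bars denote sample means. The increments of $\nu_T$ are at most $a\sqrt T|\bar\zeta|\,|h(\beta_1)-h(\beta_2)|$. By (A.13), this is at most $C\sqrt{pL}(|\beta_1-\beta_2|^{\gamma/2}+u)$. Assumption D follows from (A.1).

The unique root is $\hat\beta=\bar\zeta$ and $\hat\theta=\bar\varepsilon+arD$, where

$$D=\frac1N\sum_{j\le N}x_j[x_j]\ge0,\qquad x_j=\sqrt N\bar\zeta_j/r.$$

It always lies in $\mathcal T$. We have $Ex_j^2=1$ and $Ex_j^4\le3+N/(\pi T)\le4$. By the Paley–Zygmund inequality, $P(x_j^2\ge1/4)\ge1/8$, and so $ED\ge1/32$. Since $ED^2\le1$, the same inequality gives $P(D\ge1/64)\ge c$.

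The rv $\sqrt T\bar\varepsilon$ is independent of $D$. It has variance one and a symmetric unimodal density. So Chebyshev's inequality gives $P(-y<\sqrt T\bar\varepsilon\le0)\ge\frac38\min\{1,y/2\}$ for $y>0$. Therefore

$$P(\hat\theta\le0)\le\tfrac12-c\min\{1,\sqrt Tar\}.$$

Both parts follow, because $N\ge p/2$. $\square$

The next lemma is a standard bracketing bound.

**LEMMA 4:** *Let $f(w,\tau)$ be real, with $\tau$ in a subset of $R^n$ of diameter at most $T$. Suppose $f$ satisfies (5.2) and the first inequality of (5.1). Suppose also that $E|f(W,\tau_1)-f(W,\tau_2)|^j\le j!B^{j-2}\sigma^2(\tau_1,\tau_2)$ for all $j\ge2$. Then, with probability at least $1-T^{-4n}$, the empirical process $\nu_T^f$ of $f$ satisfies*

$$|\nu_T^f(\tau_1)-\nu_T^f(\tau_2)|\le C_\kappa\big(\sigma(\tau_1,\tau_2)\sqrt{nL}+BnL/\sqrt T\big)\qquad\forall\tau_1,\tau_2.$$

**PROOF:** Partition the index set into at most $T^{C_\kappa n}$ cells of diameter at most $T^{-\kappa(\kappa+2)}$. By (5.2), the oscillation $O$ of $f(W,\cdot)$ over a cell has mean at most $2BT^{-2}$. Hence

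$$EO^j\le(EO\cdot EO^{2j-1})^{1/2}\le T^{-1}j!(4B)^j.$$

For each ordered pair of cells, choose a pair of points at which $\sigma$ is within $B/\sqrt T$ of its infimum over that pair of cells. Apply result 2, with $y$ a large multiple of $nL$, to the chosen differences and to the oscillations, and take a union bound. Within a cell, $\nu_T^f$ varies by at most $T^{-1/2}\sum_tO(W_t)$. On the resulting event, this is at most $C_\kappa BnL/\sqrt T$, and the lemma follows. $\square$

**PROOF OF THEOREM 3:** Assumption C follows from (5.1) with $j=1$, applied to each row of $A$. There is a set of at most $5^p$ unit vectors $e$ such that $|x|\le2\max_ee'x$ for all $x\in R^p$. Apply Lemma 4 to each of them, with $n=p$ and $\sigma=B|\tau_1-\tau_2|^{\gamma/2}$. We have $5^pT^{-4p}\le1/T$, and $pL/\sqrt T=\sqrt{pL}\,u\le\sqrt{pL}\,\rho^{\gamma/2}$. This gives Assumption D. $\square$

**PROOF OF THEOREM 4:** We verify Assumptions A–D with $\gamma=1$, $p=N+s$, and bounded $K$. Constants now depend on the model. We may suppose that $NL^2/\sqrt T$ is smaller than any given constant, since otherwise the bound is trivial. Then $\sqrt Nu$ is small. Also, $N^{-q/k}\le\sqrt{N/T}\le u$.

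Let $h^*=b'\beta^*$ be the approximation to $h_0$ in Assumption F(ii), and put $\tau_0=(\theta_0',\beta^{*\prime})'$. Let $\mathcal T$ be the set defined by the first inequality of (5.3). It is closed and convex, has bounded diameter, and contains $\tau_0$.

Let $\mathsf B(x)$ be the $p\times(s+1)$ block diagonal matrix with blocks $I_s$ and $b(x)$. Then $m=\mathsf B\chi(W,\mathsf B'\tau)$. By Assumption F(i),

$$\|\mathsf B(x)\|\le C\sqrt N,\qquad E|\mathsf B'y|^2\le C|y|^2,\qquad |E\mathsf BF|\le C(E|F|^2)^{1/2} \tag{A.14}$$

for all $y\in R^p$ and all random vectors $F$. Take $M=E\mathsf B\dot\chi\mathsf B'$. Its lower right block $M_{22}=E\Psi_vbb'$ has eigenvalues bounded above and away from zero.

Put $\alpha_N(x)=E(\Phi_vb')M_{22}^{-1}b(x)$. This is the least squares projection of $\alpha$ on $b$ with weight $\Psi_v$. Hence $E|\alpha_N-\alpha|^2\le Cu^2$. On the span of $b$, the supremum norm is at most $C\sqrt N$ times the $L^2$ norm. Comparing $\alpha_N$ with the approximation in Assumption F(ii) gives $\sup|\alpha_N|\le C(1+\sqrt Nu)\le C$.

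The Schur complement of $M_{22}$ in $M$ is $\Gamma_N=E(\Phi_\theta-\alpha_N\Psi_\theta)=\Gamma+O(u)$. So $\|M^{-1}\|\le C$, and the first $s$ rows of $M^{-1}\mathsf B$ are $\Gamma_N^{-1}(I_s,-\alpha_N)$.

Let $\Omega_N$ be the variance of $\phi-\alpha_N\psi$ at $(\theta_0,h^*(X))$. By Assumption E(i), $\Omega_N=\Omega+O(u)$. Take $A=\Omega_N^{-1/2}\Gamma_N(I_s,0)$. Then $g=\Omega_N^{-1/2}(\phi-\alpha_N\psi)$. Assumptions A and C follow from Assumption E(i) and (A.14).

Next, consider Assumption B. By (3.2), $E\mathsf B\bar\chi(X,a_0(X))=0$. So $|\lambda(\tau_0)|\le Cu$ by (A.14), which gives B(i). By Assumption E(ii),

$$\lambda(\tau_1)-\lambda(\tau_2)-M(\tau_1-\tau_2)=E\mathsf BF,\quad\text{where}\quad|F|\le Cc_0|\mathsf B'(\tau_1-\tau_2)|.$$

This gives B(ii) when $c_0$ is small. For B(iii), expand

$$\bar\chi(X,\mathsf B'\tau)=\bar\chi(X,a_0)+\dot\chi\,\mathsf B'(\tau-\tau_0)+\begin{pmatrix}\Phi_v\\ \Psi_v\end{pmatrix}(h^*-h_0)+O\big(|\mathsf B'(\tau-\tau_0)|^2+u^2\big).$$

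Multiply by the bounded matrix $AM^{-1}\mathsf B=\Omega_N^{-1/2}(I_s,-\alpha_N)$ and take expectations. The first term gives zero, and the second gives $A(\tau-\tau_0)$. The third gives $\Omega_N^{-1/2}E(\alpha-\alpha_N)\Psi_v(h^*-h_0)=O(u^2)$. The last gives $O(|\tau-\tau_0|^2+u^2)$. This proves B(iii).

For Assumption D, apply Lemma 4 with $\kappa=1$ to each element of $m$. For an element of $\phi$, take $n=p$, $B=C$, and $\sigma^2=C|\tau_1-\tau_2|$. The element $b_j\psi$ depends on only a bounded number of the coordinates of $\tau$. For it, take $n\le C$, $B=C\sqrt N$, and $\sigma_j^2=CEb_j^2|\mathsf B'(\tau_1-\tau_2)|$. By (A.14), $\sum_j\sigma_j^2\le CN|\tau_1-\tau_2|$. Summing squares shows that, with probability at least $1-pT^{-4}$,

$$|\nu_T(\tau_1)-\nu_T(\tau_2)|^2\le C\big(pL|\tau_1-\tau_2|+p^2L^2/T\big)\qquad\forall\tau_1,\tau_2\in\mathcal T.$$

Since $\rho=pL/T$, Assumption D holds.

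The set $\mathcal T$ contains the ball of radius $14Ku$ about $\tau_0$ when $\sqrt Nu$ is small. So Theorem 1(c) gives the existence statement.

Given $c_1$, enlarge $K$ so that (5.3) implies that $\hat\tau$ is a near-root. Theorem 1(a) then gives the required bound with $\Omega_N^{-1/2}\Gamma_N$ in place of $\Omega^{-1/2}\Gamma$. These matrices differ by a factor $I_s+O(u)$. Invertible linear maps preserve convexity, and such a factor changes the distribution of $G$ by $O(u)$ in total variation. Since $u\le CNL^2/\sqrt T$, the proof is complete. $\square$
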